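# Quantum Probe Tomography by Elementary Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cotler, and Huang showed that a generic Hamiltonian from a non-degenerate family can be learned, up to symmetry, by probing one site of its Gibbs state. They applied this to translation-invariant nearest-neighbor lattice models. We give a short proof of both results. A dimension count replaces the elimination theory, Lagrange extrapolation replaces the second, high-degree polynomial system, and a $3\times3$ matrix calculation replaces the computer algebra. The algorithm makes $O(\varepsilon^{-2-\alpha})$ queries for any fixed $\alpha>0$, works at temperatures independent of $\varepsilon$, and needs $O(\log^2(1/\varepsilon))$ classical post-processing. The lattice result holds in every dimension. Beyond textbook material, the only outside input is the convergence of the high-temperature expansion.

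## 1 Introduction

Many experiments touch a large quantum system at a single point. Chen, Cotler, and Huang [CCH25] turned this restriction into a learning problem, which they named *quantum probe tomography*. They proved that a slightly perturbed Hamiltonian can be learned efficiently from one site, provided that a polynomial system attached to its family is non-degenerate.

Their proof is substantial. It controls all complex solutions of the system through generic freeness, étale covers, a product formula, and four auxiliary polynomials. It runs Newton's method twice, the second time on a system whose degree grows with the target precision. For lattice models, it checks identifiability by solving thirteen equations in twelve unknowns with computer algebra. This raises a question:

> *Can one see by hand why a single site suffices?*

We show that one can, using three observations.

1. The probe signal is analytic in time and inverse temperature. Its Taylor coefficients can therefore be extrapolated to any precision from a fixed range of temperatures, and one polynomial system is enough.
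2. Any $N+1$ polynomials in $N$ variables satisfy a polynomial relation. Relations of least degree give both the conditioning of the system and the exclusion of false solutions.
3. A freshly reset probe precesses in the field of its neighbors. On a lattice, the thermal average of this field begins $h-\beta Sh+\beta^2S^2h$, where $h$ is the external field and $S$ is the symmetrized coupling matrix. Together with one correlation matrix, these three vectors determine the Hamiltonian explicitly, up to inversion.

## 2 Results

### 2.1 The Probe Model

We work in the setting of [CCH25]. Norms are Euclidean for vectors and operator norms for matrices.

**Hamiltonians.** A *family* has the form $H_x=\sum_a\lambda_a(x)E_a$ with $x\in\mathbb R^N$. The $E_a$ are distinct non-identity Pauli strings on $n$ qubits. Each acts on at most $\mathfrak K$ qubits and overlaps at most $\mathfrak d$ others. The $\lambda_a$ are linear forms with bounded coefficients. The unknown parameter is *smoothed*: $x^*\sim\mathcal N(x^\circ,\varsigma^2I)$, where the center is arbitrary subject to $\|x^\circ\|\le R$. The learner knows the family, $R$, and $\varsigma$.

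**Queries.** A query prepares $\rho_\beta\propto e^{-\beta H}$, applies a single-qubit channel $C$ at the probe site $\mathbf 0$, evolves for time $t$, and measures a Pauli operator $\sigma^\mu_{\mathbf 0}$. The $\pm1$ outcome has mean
$$A_{\mu,C}(t;\beta)=\operatorname{tr}\big(\sigma^\mu_{\mathbf 0}\,e^{-\mathrm iHt}\,C[\rho_\beta]\,e^{\mathrm iHt}\big).$$
Tallying outcomes is part of the query cost. Post-processing time counts the arithmetic operations that turn the empirical means into an answer.

**Identifiability.** The coefficient $A^{j,k}_{\mu,C}$ of $t^j\beta^k$ in this mean is a real polynomial in $x$. A *probe map* $P=(p_1,\dots,p_M)$ is a finite list of such coefficients. We need one hypothesis.

**Assumption 1.** A finite group $\mathcal G$ acts on the real or complex parameter space. For almost every $x\in\mathbb R^N$, all real $x'$ with $P(x')=P(x)$ lie in the orbit of $x$.

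This follows from the assumptions of [CCH25]; see Remark E.2.

### 2.2 End-to-End Learning Guarantee

The algorithm keeps the three stages of [CCH25].

1. *Estimate* $P(x^*)$, here by extrapolation in $t$ and $\beta$.
2. *Search* a grid, whose spacing does not depend on $\varepsilon$, for a rough solution.
3. *Refine* that solution by Newton steps, here with a frozen Jacobian.

**Theorem 2.1** (Informal, see Theorem E.1). *Suppose a family has a probe map satisfying Assumption 1, and fix $\alpha>0$. With high probability, a smoothed member can be learned to accuracy $\varepsilon$, up to $\mathcal G$, with $O(\varepsilon^{-2-\alpha})$ queries and total evolution time and $O(\log^2(1/\varepsilon))$ post-processing. The temperatures used do not grow as $\varepsilon\to0$.*

The main example is the twelve-parameter family on the $D$-dimensional square lattice,
$$H=\sum_v\sum_{i=1}^D\sum_{\mu,\nu=1}^3J_{\mu\nu}\,\sigma_v^\mu\sigma_{v+\mathbf e_i}^\nu+\sum_v\sum_{\mu=1}^3h_\mu\sigma_v^\mu. \tag{1}$$
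Inverting the lattice about the probe replaces $J$ by $J^\top$.

**Theorem 2.2** (Informal, see Theorem F.3). *For every $D\ge1$, a smoothed Hamiltonian of the form (1) can be learned up to $J\mapsto J^\top$ with the resources of Theorem 2.1, independently of the size of the lattice.*

These imply Theorems 2.1 and 2.2 of [CCH25]. Remark E.2 compares Theorem E.1 with their formal Theorem G.1. Our powers of $1/\varepsilon$ are at least as good as those displayed there, except in one case where $P$ is affine. Remark E.3 recovers the displayed power in that case, at the price of a table computed before the experiment.

## 3 Discussion

The proof is short mainly because it never counts solutions. It looks only at real points in a bounded ball, so solutions that escape to infinity cause no trouble.

Such solutions do affect arguments that use the whole complex fiber. The map $(x,y)\mapsto(x,xy^2+y)$ has two points over a generic $(c_1,c_2)$, and the product of their $y$-coordinates is $-c_2/c_1$, which is not a polynomial. Over $c_1=0$ it has just one point, which is nonsingular. Thus the product formula of [CCH25, App. B.4] and the single-fiber test of [CCH25, App. E] need an additional hypothesis as stated. We use neither.

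For the lattice model we also choose different experiments. Our channels measure or reset the probe, as the model allows, whereas those chosen in [CCH25] are unitary. We make no claim about their particular thirteen polynomials.

We have not optimized the dependence on $\varsigma$ or $\alpha$. It would be interesting to know whether the lattice model can also be learned when only low temperatures are available.

# Appendices

**Roadmap.** Section A reviews earlier work, and Section B collects preliminaries. Section C estimates Taylor coefficients, and Section D solves the resulting approximate system. Section E combines these into the general theorem. Section F treats the lattice model.

## A Related Work

The model and the two theorems reproved here are due to [CCH25]. So are the use of Taylor coefficients, the smoothed formulation, the division into a square system and an extra test equation, and the plan of grid search followed by refinement. Earlier, Sone and Cappellaro [SC17] studied single-probe identifiability using Gröbner bases.

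The closest later work is by Gong, Ma, Chen, Cotler, and Huang [GMC+26]. They study models in which every qubit is measured but control is restricted. They estimate time derivatives by interpolation, recover the symmetric and antisymmetric parts of couplings in stages, and give their own treatment of constant-size polynomial systems. Liu et al. [LXG+26] reach the Heisenberg limit with one readout qubit, but also apply control pulses to the unmeasured qubits. Both access models differ from the one considered here.

Our individual tools are known.

- Polynomial interpolation in time is used for Hamiltonian learning in [SMD+22, GCC22]. The power-law loss in extrapolating a noisy analytic function is analyzed in [DT16].
- The relations in Lemma D.1 are classical *annihilating polynomials*. The least-degree argument is familiar from the Jacobian criterion; see [BMS11] for background.
- Lemma B.3 is a weak, folklore form of the Carbery–Wright inequality [CW01]. A related bound appears in [LM21, App. B].
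- The iteration in Theorem D.3 comes from the textbook proof of the inverse function theorem.

Our contribution is the short proof assembled from these tools, together with the explicit reconstruction in Section F.

## B Preliminaries

Implied constants, including the degrees in $\operatorname{poly}(\cdot)$, may depend on $P$, the orders of its Taylor coefficients, $\mathfrak K$, $\mathfrak d$, the bound on the forms $\lambda_a$, and $\alpha$. They do not otherwise depend on $n$. We write $\nabla F$ for the Jacobian matrix of $F$.

### B.1 Series Expansions

We use the following result, on which [CCH25] also relies.

**Theorem B.1** ([HKT24, Theorem 3.1]). *Let $H=\sum_a\lambda_aE_a$, where the $E_a$ are distinct non-identity Pauli strings, each overlapping at most $\mathfrak d$ others. For every $a$,*
$$\operatorname{tr}(E_a\rho_\beta)=\sum_{k\ge1}\beta^k\pi_k(\lambda)$$
*whenever the series converges absolutely. Here $\pi_k$ is a homogeneous polynomial of degree $k$ whose coefficients have absolute sum at most $C_{\mathfrak d}^{\,k}$, and $C_{\mathfrak d}$ depends only on $\mathfrak d$.*

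Fix $\mu$ and $C$, drop them from the notation, and write $A(t;\beta)=\sum_{q\ge0}a_q(\beta)t^q$.

**Lemma B.2.** *Fix $j$, and let $\Lambda\ge1$. There is $L=\Theta(\Lambda)$, with $L\ge1$, such that for all $\|x\|\le\Lambda$:*

1. *$|a_q(\beta)|\le L^q$ for all $q$ and all real $\beta$;*
2. *$a_j(\beta)=\sum_kA^{j,k}\beta^k$ for $0\le\beta<1/L$, and $|A^{j,k}|\le4L^{j+k}$ for all $k$.*

*Proof.* We have $a_q(\beta)=\operatorname{tr}(C^\dagger[O_q]\rho_\beta)$, where $O_0=\sigma^\mu_{\mathbf 0}$ and $O_q=\frac{\mathrm i}{q}[H,O_{q-1}]$. Each Pauli string in $O_{q-1}$ acts on at most $q\mathfrak K$ qubits, so it overlaps at most $q\mathfrak K(\mathfrak d+1)$ terms of $H$. By induction, the Pauli coefficients of $O_q$ have absolute sum at most $L_0^q$, where
$$L_0=2\mathfrak K(\mathfrak d+1)\max_a|\lambda_a(x)|=O(\Lambda).$$
Since $C^\dagger$ does not increase the operator norm, the first claim follows.

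Likewise, $C^\dagger[O_j]$ is a combination of strings on $O(1)$ qubits each, with absolute coefficient sum at most $4L_0^j$. Any one of these strings, other than the identity, can be regarded as a term of $H$, with coefficient zero if necessary. The overlap degree stays $O(1)$. Theorem B.1 then bounds the $\beta^k$ coefficient of its expectation by $O(\Lambda)^k$, which gives the second claim. ∎

### B.2 Anti-Concentration

**Lemma B.3.** *Let $\Delta$ be a nonzero real polynomial of degree $d$ on $\mathbb R^N$. There is $c_\Delta>0$ such that, for every center $x^\circ$ and all $\varsigma,\delta>0$,*
$$\Pr_{x\sim\mathcal N(x^\circ,\varsigma^2I)}\big[\,|\Delta(x)|<c_\Delta(\delta\varsigma)^d\,\big]\le\delta.$$

*Proof.* The case $d=0$ is trivial. Otherwise choose a unit vector $u$ at which the top-degree part of $\Delta$ takes a value $b\ne0$. Write $x=x^\perp+su$ with $x^\perp\perp u$, and condition on $x^\perp$. Then $\Delta(x)=b\prod_{i=1}^d(s-s_i)$ for some complex $s_i$, and $s$ has density at most $1/(2\varsigma)$.

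If $|\Delta(x)|<|b|(\delta\varsigma/d)^d$, then $s$ is within $\delta\varsigma/d$ of some $\operatorname{Re}s_i$. This has probability at most $\delta$. ∎

## C Estimating Taylor Coefficients by Extrapolation

We first recover a Taylor coefficient from noisy values on a fixed interval that stays away from the origin.

**Lemma C.1.** *Fix an integer $r\ge0$ and $\omega\in(0,1]$, and set $w=\frac12\,17^{-1-1/\omega}$. For every $\eta\in(0,\frac12)$ there are $m=O(\log(1/\eta))$, a tolerance $\eta'=\Theta(\eta^{1+\omega})$, nodes $z_0,\dots,z_m\in[w,2w]$, and weights $b_0,\dots,b_m$ with the following property. If $f(z)=\sum_qf_qz^q$ has all $|f_q|\le1$, and $|y_l-f(z_l)|\le\eta'$ for all $l$, then*
$$\Big|\sum_lb_ly_l-f_r\Big|\le\eta.$$
*The weights can be computed in $O(m^2)$ operations.*

*Proof.* Let $m\ge\max(r,1)$ and $z_l=w(1+l/m)$. Let $b_l$ be the coefficient of $z^r$ in the Lagrange polynomial $\prod_{i\ne l}\frac{z-z_i}{z_l-z_i}$. Multiplying modulo $z^{r+1}$ computes it in $O(m)$ operations.

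On the circle $|z|=w$, this polynomial has modulus at most $(3m)^m/(l!\,(m-l)!)$. By Cauchy's estimate,
$$\sum_l|b_l|\le w^{-r}\frac{(6m)^m}{m!}\le w^{-r}(6e)^m\le w^{-r}17^m.$$

Put $\eta'=(2w)^m$. Applied to the degree-$m$ Taylor polynomial of $f$, the weights return $f_r$ exactly. At each node, that polynomial differs from $f$ by at most $\sum_{q>m}(2w)^q\le\eta'$. The total error is therefore at most
$$2\eta'w^{-r}17^m=2w^{-r}17^{-m/\omega}.$$
Take the least admissible $m$ for which this is at most $\eta$. Then $17^{-m/\omega}=\Theta(\eta)$, and $\eta'=(17^{-m/\omega})^{1+\omega}=\Theta(\eta^{1+\omega})$. ∎

We apply the lemma once in $\beta$ and once in $t$.

**Lemma C.2.** *Fix $(j,k,\mu,C)$ and $\alpha\in(0,1]$. Let $\|x\|\le\Lambda$ with $\Lambda\ge1$, and let $\eta,\delta\in(0,\frac12)$. One can estimate $A^{j,k}$ to within $\eta$, with probability at least $1-\delta$, using*
$$\operatorname{poly}(\Lambda)\,\eta^{-2-\alpha}\log(1/\delta)$$
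*queries and $O(\log^2(\Lambda/\eta))$ post-processing. Every query has $\beta=\Theta(1/\Lambda)$ and $t\le1$, with $t=0$ if $j=0$.*

*Proof.* Choose $\omega>0$ with $2(1+\omega)^2<2+\alpha$. Take $L$ from Lemma B.2, and put $\eta_0=\eta/(4L^{j+k})$.

The function $f(z)=a_j(z/L)/(4L^j)$ has Taylor coefficients bounded by $1$, and we need the $k$th to within $\eta_0$. By Lemma C.1, it suffices to know $f$ to within $\eta_1=\Theta(\eta_0^{1+\omega})$ at $O(\log(1/\eta_0))$ nodes $z_l\in[w,2w]$.

For each $\beta=z_l/L$, the function $z\mapsto A(z/L;\beta)$ also has Taylor coefficients bounded by $1$, and its $j$th is $4f(z_l)$. By Lemma C.1 again, it suffices to know this function to within $\eta_2=\Theta(\eta_1^{1+\omega})$ at $O(\log(1/\eta_0))$ nodes. If $j=0$, we simply measure at $t=0$ instead.

There are $O(\log^2(1/\eta_0))$ settings $(t,\beta)$. By Hoeffding's inequality and a union bound, a total of $O(\eta_0^{-2-\alpha}\log(1/\delta))$ queries gives every mean to within $\eta_2$. The strict inequality in the choice of $\omega$ absorbs the logarithmic factors. Computing the two sets of weights and the weighted sum takes $O(\log^2(1/\eta_0))$ operations. ∎

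## D Quantitative Identifiability from Polynomial Relations

In this section $P=(p_1,\dots,p_M):\mathbb R^N\to\mathbb R^M$ is any polynomial map whose first $N$ coordinates $F=(p_1,\dots,p_N)$ satisfy $\det\nabla F\not\equiv0$.

### D.1 Relations of Least Degree

**Lemma D.1.** *For every polynomial $g$ on $\mathbb R^N$, there is a real polynomial $Q(c,y)$, with $c\in\mathbb R^N$ and $y\in\mathbb R$, such that*
$$Q(F,g)\equiv0\qquad\text{and}\qquad(\partial_yQ)(F,g)\not\equiv0.$$
*If $g\not\equiv0$, then also $Q(F,0)\not\equiv0$.*

*Proof.* Substituting $(F,g)$ is a linear map from polynomials of degree at most $s$ in $N+1$ variables to polynomials of degree $O(s)$ in $N$ variables. These spaces have dimensions $\Theta(s^{N+1})$ and $O(s^N)$. Hence some nonzero $Q$ satisfies $Q(F,g)\equiv0$. Among all such $Q$, choose one of least degree in $y$.

The image of $F$ contains an open set, so no nonzero polynomial in $c$ alone vanishes on it. Thus $Q$ involves $y$. Its derivative $\partial_yQ$ is nonzero and has lower degree in $y$, so $(\partial_yQ)(F,g)\not\equiv0$.

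If $Q(F,0)\equiv0$, then $Q(c,0)\equiv0$, and so $Q=yQ'$. When $g\not\equiv0$ this forces $Q'(F,g)\equiv0$, contradicting minimality. ∎

Let $Q_0$ be the relation for $g=\det\nabla F$, and let $Q_i$ be the relation for $g=p_i$ when $i>N$. Define the nonzero polynomial
$$\Delta=Q_0(F,0)\prod_{i>N}(\partial_yQ_i)(F,p_i). \tag{2}$$
It depends only on $P$. The algorithm never evaluates it.

### D.2 Conditioning and Spurious Solutions

For the rest of this section, suppose that
$$\|x^*\|\le\Lambda,\qquad|\Delta(x^*)|\ge\theta,\qquad\text{where }0<\theta\le1\le\Lambda. \tag{3}$$
Let $\mathcal B$ be the closed ball of radius $\Lambda+1$ about the origin.

**Lemma D.2.** *There is $K=\operatorname{poly}(\Lambda/\theta)\ge1$ such that $P$ and $\nabla F$ are $K$-Lipschitz on $\mathcal B$, and for all $x\in\mathcal B$:*

1. *if $\|F(x)-F(x^*)\|\le1/K$, then $\nabla F(x)$ is invertible and $\|\nabla F(x)^{-1}\|\le K$;*
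2. *if $F(x)=F(x^*)$ and $\|P(x)-P(x^*)\|\le1/K$, then $P(x)=P(x^*)$.*

*Proof.* On a ball of radius $\operatorname{poly}(\Lambda)$ about the origin, any fixed polynomial has size and Lipschitz constant at most $\operatorname{poly}(\Lambda)$. This gives the Lipschitz claims. Together with (3), it also shows that each factor in (2) has modulus at least $\theta/\operatorname{poly}(\Lambda)$ at $x^*$.

For the first claim, take $K$ large enough that $\|F(x)-F(x^*)\|\le1/K$ implies
$$|Q_0(F(x),0)|\ge\tfrac12|Q_0(F(x^*),0)|.$$
Write $Q_0(c,y)=Q_0(c,0)+y\,Z(c,y)$ with $Z$ a polynomial. The relation becomes
$$Q_0(F,0)=-\det\nabla F\cdot Z(F,\det\nabla F).$$
Hence $|\det\nabla F(x)|\ge\theta/\operatorname{poly}(\Lambda)$, and Cramer's rule bounds the inverse.

For the second claim, fix $i>N$ and let $\varphi(y)=Q_i(F(x^*),y)$. Since $F(x)=F(x^*)$, both $p_i(x)$ and $p_i(x^*)$ are roots of $\varphi$. If they differ, Rolle's theorem gives a zero of $\varphi'$ between them, so
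$$\theta/\operatorname{poly}(\Lambda)\le|\varphi'(p_i(x^*))|\le\operatorname{poly}(\Lambda)\,|p_i(x)-p_i(x^*)|\le\operatorname{poly}(\Lambda)/K.$$
This is impossible for a sufficiently large $K=\operatorname{poly}(\Lambda/\theta)$. ∎

### D.3 Solving the Approximate System

Put $\zeta=1/(12K^3)$. For $\tilde c\in\mathbb R^M$, let $\tilde c'$ denote its first $N$ coordinates.

> **Algorithm** $\mathrm{Solve}(\tilde c,\varepsilon)$
>
> 1. Among the points of the grid $\frac{\zeta}{K\sqrt N}\mathbb Z^N$ with norm at most $\Lambda+\frac12$, find $x_0$ with $\|P(x_0)-\tilde c\|\le2\zeta$.
> 2. Set $V=\nabla F(x_0)^{-1}$.
> 3. Iterate $x_{s+1}=x_s-V(F(x_s)-\tilde c')$ for $\lceil\log_2(1/\varepsilon)\rceil$ steps, and return the last point.

If step 1 or 2 cannot be carried out, the algorithm reports failure.

**Theorem D.3.** *Assume (3), and let $\varepsilon\in(0,\frac12)$. If $\|\tilde c-P(x^*)\|\le\varepsilon\zeta$, then $\mathrm{Solve}$ returns a point within $\varepsilon$ of some $x'\in\mathbb R^N$ with $P(x')=P(x^*)$. It uses $\operatorname{poly}(\Lambda/\theta)+O(\log(1/\varepsilon))$ operations.*

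*Proof.* The grid point nearest to $x^*$ is within $\zeta/K$ of it, so it passes the test in step 1. Any point $x_0$ that passes satisfies $\|P(x_0)-P(x^*)\|\le3\zeta\le1/K$. Thus $\|V\|\le K$ by Lemma D.2(1).

Let $U\subset\mathcal B$ be the closed ball about $x_0$ of radius $r=1/(2K^2)=6K\zeta$. For $c$ equal to either $F(x^*)$ or $\tilde c'$, define $\Psi_c(x)=x-V(F(x)-c)$. For $x\in U$,
$$\|\nabla\Psi_c(x)\|=\|V(\nabla F(x_0)-\nabla F(x))\|\le K^2r=\tfrac12.$$
Also $\|\Psi_c(x_0)-x_0\|\le3K\zeta=r/2$. So both maps are contractions of $U$ into itself.

The fixed point $x'$ of $\Psi_{F(x^*)}$ satisfies $F(x')=F(x^*)$ and
$$\|P(x')-P(x^*)\|\le Kr+3\zeta\le1/K.$$
Lemma D.2(2) therefore gives $P(x')=P(x^*)$.

The algorithm iterates $\Psi_{\tilde c'}$, which differs from $\Psi_{F(x^*)}$ by at most $K\varepsilon\zeta$. Hence
$$\|x_{s+1}-x'\|\le\tfrac12\|x_s-x'\|+K\varepsilon\zeta,$$
and so $\|x_s-x'\|\le2^{-s}r+2K\varepsilon\zeta$. At the last step this is at most $\varepsilon$.

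The grid has $\operatorname{poly}(\Lambda/\theta)$ points, and each test or iteration costs $O(1)$ operations. ∎

## E The General Learning Guarantee

**Theorem E.1.** *Fix a family, a probe map $P$ satisfying Assumption 1, and $\alpha\in(0,1]$. Let $\varepsilon,\delta\in(0,\frac12)$, and set*
$$\Lambda=1+R+\varsigma\sqrt{2N\log(6N/\delta)}.$$
*There is an algorithm that outputs a point within $\varepsilon$ of the $\mathcal G$-orbit of $x^*$, with probability at least $1-\delta$ over the smoothing and the measurements. For some $\Gamma=\operatorname{poly}(\Lambda,1/\delta,1/\varsigma)$:*

- *the number of queries and the total evolution time are at most $\Gamma\varepsilon^{-2-\alpha}$;*
- *the post-processing time is at most $\Gamma+O(\log^2(1/\varepsilon))$;*
- *every temperature used is $\Theta(\Lambda)$, uniformly in $\varepsilon$.*

*If every coordinate of $P$ has order $0$ in $t$, no evolution time is needed.*

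*Proof.* The matrix $\nabla P$ attains its maximal rank on a nonempty open set. If that rank were less than $N$, the constant rank theorem would make the fiber through every point of this set infinite, contrary to Assumption 1. So after reordering the coordinates, $\det\nabla F\not\equiv0$, and Section D applies.

Let $\Delta$ be as in (2), and put $\theta=\min\{1,\,c_\Delta(\delta\varsigma/3)^{\deg\Delta}\}$. By the Gaussian tail bound and Lemma B.3, condition (3) holds with probability at least $1-2\delta/3$.

Use Lemma C.2 to estimate each coordinate of $P(x^*)$ to within $\varepsilon\zeta/\sqrt M$, with failure probability $\delta/(3M)$. Then run $\mathrm{Solve}$. By Theorem D.3, with overall probability at least $1-\delta$ the output is within $\varepsilon$ of a real $x'$ with $P(x')=P(x^*)$. By Assumption 1, almost surely every such $x'$ lies in the orbit of $x^*$.

Since $1/\zeta=\operatorname{poly}(\Lambda,1/\delta,1/\varsigma)$, the resource bounds follow from Lemma C.2 and Theorem D.3. ∎

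**Remark E.2** (Comparison with [CCH25, Theorem G.1]). We read the conclusion of that theorem up to $\mathcal G$, as its informal version and its algorithm specify.

*Hypotheses.* Its assumptions include that the complex fiber over a generic point of the image variety is one orbit. The exceptional parameters then lie in a proper algebraic subset of $\mathbb C^N$, which meets $\mathbb R^N$ in a null set. So Assumption 1 holds.

*Prefactors.* Its parameters $\gamma,\gamma',\gamma'',\gamma'''$ are lower bounds on constants determined by $P$, and its resource bounds only worsen as they decrease. Our bounds do not involve them.

*Exponents.* Let $\bar j$ and $\bar k$ be the largest orders in $t$ and $\beta$ that occur in $P$. That paper treats the $\beta^0$ coefficients as zero, so it has $\bar k\ge1$. It displays the powers $2\bar k(\bar j+1)$ of $1/\varepsilon$ for queries and $\bar k(2\bar j+1)$ for evolution time. The second is at least $3$ when $\bar j\ge1$, and we use no evolution when $\bar j=0$. The first is at least $4$ unless $(\bar j,\bar k)=(0,1)$.

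**Remark E.3** (The affine case). For $(\bar j,\bar k)=(0,1)$ the displayed query exponent is $2$, although the step sizes chosen in the last lemma of [CCH25, App. D] yield $4$. Theorem E.1 gives $2+\alpha$. The exponent $2$ can be reached as follows.

Discard the constant coordinates of $P$, which leaves an injective linear map. Fix $\beta=c/\Lambda$, and let
$$\Phi_i(x)=\big(A_{\mu_i,C_i}(0;\beta)-A_{\mu_i,C_i}(0;0)\big)/\beta,$$
where the subtracted term is a known constant. Theorem B.1 gives $\|\nabla\Phi-\nabla P\|=O(c)$ on the ball of radius $\Lambda$. For a small constant $c$, it follows that $\|\Phi(x)-\Phi(x')\|=\Theta(\|x-x'\|)$ on that ball.

Thus $O(\Lambda^2\varepsilon^{-2}\log(1/\delta))$ queries at $t=0$ determine $x^*$ to within $\varepsilon$. The answer can be read from a table of $\Phi^{-1}$ in $O(\log(\Lambda/\varepsilon))$ operations. The table is independent of the data, and we do not count the cost of preparing it. No other result in this paper uses such a table.

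## F Application to Nearest-Neighbor Hamiltonians

Consider (1) on any finite box or torus in which the probe and each of its neighbors has $2D$ distinct neighbors. Write
$$S=D(J+J^\top),\qquad W=D(J-J^\top).$$
Inversion fixes $h$ and $S$ and changes the sign of $W$. Let $\langle O\rangle_\beta=\operatorname{tr}(O\rho_\beta)$, and let $\tau$ be the normalized trace.

### F.1 The Probe Map

Separate the terms that touch the probe:
$$H=\sum_{c=1}^3\sigma^c_{\mathbf 0}B_c+H',\qquad B_c=h_c+\sum_{i=1}^D\sum_{\nu=1}^3\big(J_{c\nu}\sigma^\nu_{\mathbf e_i}+J_{\nu c}\sigma^\nu_{-\mathbf e_i}\big). \tag{4}$$
The local field $B=(B_1,B_2,B_3)$ and the remainder $H'$ act trivially on the probe.

Set $\sigma^0=I$. For $b\in\{0,1,2,3\}$ and $f\in\{1,2,3\}$, let $C_{b,f}$ be the channel that measures $\sigma^b$ and then prepares the eigenstate of $\sigma^f$ with the observed eigenvalue. For $b=0$ this is a reset. Its adjoint sends $\sigma^f$ to $\sigma^b$ and the other two non-identity Pauli operators to zero.

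If $(\mu,c,f)$ is a cyclic permutation of $(1,2,3)$, then $\mathrm i[H,\sigma^\mu_{\mathbf 0}]=2(\sigma^f_{\mathbf 0}B_c-\sigma^c_{\mathbf 0}B_f)$. Therefore
$$\partial_tA_{\mu,C_{b,f}}(t;\beta)\big|_{t=0}=2\langle\sigma^b_{\mathbf 0}B_c\rangle_\beta. \tag{5}$$
Let $P$ consist of the following coefficients of (5), for $c=1,2,3$:

- those of $\beta^0$, $\beta^1$, and $\beta^2$ when $b=0$;
- that of $\beta^1$ when $b=1,2,3$.

**Lemma F.1.** *As power series in $\beta$, for $b,c\in\{1,2,3\}$,*
$$\langle B\rangle_\beta=h-\beta Sh+\beta^2S^2h+O(\beta^3),$$
$$\langle\sigma^b_{\mathbf 0}B_c\rangle_\beta=-\beta\Big(hh^\top+\frac{S^2+W^\top W}{2D}\Big)_{bc}+O(\beta^2).$$
*In particular, $P$ is independent of the lattice size, and its value determines $h$, $Sh$, $S^2h$, and $G:=S^2+W^\top W$.*

*Proof.* Since $\tau(H)=0$, every traceless $O$ satisfies
$$\langle O\rangle_\beta=-\beta\,\tau(OH)+\tfrac12\beta^2\,\tau(OH^2)+O(\beta^3).$$
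By (4) and the orthonormality of Pauli strings,
$$\tau(\sigma^b_{\mathbf 0}B_cH)=\tau(B_cB_b)=h_bh_c+D(JJ^\top+J^\top J)_{bc}.$$
Since $S^2+W^\top W=2D^2(JJ^\top+J^\top J)$, this proves the second formula.

Next, $\tau(\sigma^b_{\mathbf 0}H)=h_b$, and squaring (4) gives
$$\tau(\sigma^b_{\mathbf 0}H^2)=\sum_{c,f}\tau(\sigma^b\sigma^c\sigma^f)\,\tau(B_cB_f)+2\tau(B_bH').$$
The sum vanishes, because its first factor is antisymmetric in $c,f$ and its second is symmetric. Only the single-site terms of $H'$ contribute to $\tau(B_bH')$, which equals $(Sh)_b$.

The same calculation applies at each neighbor $v$ of the probe. So the spin vector there satisfies
$$\langle\sigma_v\rangle_\beta=-\beta h+\beta^2Sh+O(\beta^3).$$
Substituting this into the definition of $B$ proves the first formula. ∎

### F.2 Explicit Reconstruction

Let $w\in\mathbb R^3$ be the vector with $Wu=w\times u$ for all $u$.

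**Lemma F.2.** *Suppose that*
$$(w\cdot h)\,\det[\,h,\ Sh,\ S^2h\,]\ne0. \tag{6}$$
*Then the only real parameters with the same value of $P$ as $(h,J)$ are $(h,J)$ and $(h,J^\top)$.*

*Proof.* Call a quantity *known* if it is determined by $h$, $Sh$, $S^2h$, and $G$. Applying Gram–Schmidt to $h,Sh,S^2h$ gives a known orthonormal basis $u_1,u_2,u_3$. We use coordinates in this basis, so $w_1\ne0$ by (6). Put
$$T=W^\top W=\|w\|^2I-ww^\top=G-S^2.$$

The vector $Th=Gh-S^2h$ is known, and hence so are $T_{11}$, $T_{12}$, and $T_{13}$. The action of $S$ is known on the span of $h$ and $Sh$, which contains $u_2$. Hence $T_{22}=G_{22}-\|Su_2\|^2$ is known as well. Now
$$(w_1+\mathrm iw_2)^2=T_{22}-T_{11}-2\mathrm iT_{12},\qquad w_1w_3=-T_{13}.$$
Since $w_1\ne0$, these equations determine $w$, and thus $W$, up to an overall sign.

It follows that $T$ and $S^2=G-T$ are known. The matrix $S$ sends the basis $h,Sh,S^2h$ to the known vectors $Sh$, $S^2h$, $S^2(Sh)$, so $S$ is known. The coupling matrix is therefore one of $(S\pm W)/(2D)$, which are $J$ and $J^\top$. By Lemma F.1, both give the same value of $P$. ∎

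**Theorem F.3.** *Fix $D\ge1$ and $\alpha\in(0,1]$. For the smoothed family (1), the algorithm of Theorem E.1 outputs a point within $\varepsilon$ of $(h,J)$ or $(h,J^\top)$ with probability at least $1-\delta$. The resource bounds of Theorem E.1 hold with constants depending only on $D$ and $\alpha$.*

*Proof.* The left side of (6) is a polynomial in $(h,J)$. It is nonzero at $h=w=(1,1,1)$ and $S=\operatorname{diag}(0,1,2)$, so (6) holds almost everywhere. By Lemma F.2, Assumption 1 holds for the group generated by $J\mapsto J^\top$. The map $P$ and the bounds $\mathfrak K,\mathfrak d$ depend only on $D$. Apply Theorem E.1. ∎
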